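# The 2d-Sample Threshold for Estimating a Constant Change in the Minimizers of Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson, Bu and Veeravalli choose sample sizes for a sequence of learning problems from an estimate that eventually exceeds the distance $\rho$ between successive minimizers, and they bound the overshoot of that estimate. The smallest possible overshoot is studied here for quadratic losses in dimension $d\ge2$, including least-squares regression. The change is assumed constant and the data bounded. The Hessians are unknown, vary with time, and have spectra in $[m,M]$. No linear model is assumed. With $K$ samples per time step, $\rho$ can be estimated consistently, and without asymptotic overshoot, if and only if $K\ge 2d$. Let $\kappa=M/m$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Up to factors depending on $\kappa$, the optimal relative overshoot lies between $q^K$ and $Kq^K$ for general quadratic losses with $2\le K<2d$, and equals $Kq^K$ for regression with $2\le K\le d$. Deterministic periodic sampling schedules are also classified. Such a schedule permits consistent estimation if and only if it takes at least $2d$ samples at two times an odd distance apart, and at least $d$ samples at every time between them.

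## I. Introduction

Suppose that at each time $n$ a learner receives $K_n$ independent samples from an unknown distribution $p_n$ and wants to minimize the risk
$$f_n(w)=\mathbb E_{z\sim p_n}[\ell(w,z)],\qquad w\in\mathbb R^d. \tag{1}$$
The number of samples needed depends on how fast the minimizers $w_n^*$ move. In the constant change model of Wilson, Bu and Veeravalli [1],
$$\|w_n^*-w_{n-1}^*\|=\rho\qquad\forall n\ge2, \tag{2}$$
with $\rho$ unknown. They select $K_n$ using an estimate that is eventually at least $\rho$. Any excess over $\rho$, called the *overshoot*, can cost unnecessary samples.

Their Theorem 4 bounds the limiting expected overshoot for smooth, strongly convex risks. With $K$ samples per step, the bound contains a term of order $K^{-1/2}$ that does not vanish with time. Their cost-based schedules [1, Sec. IV-A] also require sampling at adjacent times, so that $\rho$ can be estimated.

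We ask how small the overshoot of any such estimate can be, and which schedules allow $\rho$ to be recovered. We treat quadratic losses, which include the loss in both regression experiments of [1]. We assume (2), $d\ge2$, bounded data, and Hessians with spectra in $[m,M]$, where $0<m<M$. The distributions are otherwise arbitrary. Put
$$\kappa=\frac Mm,\qquad q=e^{-\theta}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
With $K$ samples per step, we prove the following bounds on the best worst-case value of $\limsup_n\hat\rho_n/\rho-1$.

| Loss | Samples per step | Lower bound | Upper bound |
|---|---|---|---|
| General quadratic or regression | $K\ge2d$ | $0$ | $0$ |
| General quadratic | $2\le K<2d$ | $q^{K+2}/(8\kappa)$ | $64\kappa^{9/2}Kq^{K-1}$ |
| Regression | $2\le K\le d$ | $\kappa^{-3/2}Kq^{K-1}$ | $64\kappa^{9/2}Kq^{K-1}$ |
| Regression | $2\le K<2d$ | $(q/1200)^{K+2}$ | $64\kappa^{9/2}Kq^{K-1}$ |

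Thus the overshoot decays exponentially up to $K=2d-1$ and then drops to zero. Below this threshold, two values of $\rho$ can produce the same law for the entire infinite record of data. The lower bounds also hold when $K_n\le K$ is chosen adaptively.

For deterministic periodic schedules we obtain an exact criterion, and it involves parity. Repeating the sample sizes $(2d,d,d)$ permits consistent estimation of $\rho$. Repeating $(2d,d,d,d)$ does not. Neither does repeating $(K,2d-1)$, however large $K$ is.

### A. Related Work

The framework and the estimate of $\rho$ originate in [2]. The only earlier overshoot bound we know is that of [1], which covers more losses than ours and has no accompanying lower bound. Later work on drifting problems, such as [3] and [4], concerns the error in tracking the solution.

Our estimates adapt two known devices. Determinant weights remove the bias of matrix inversion in the work of Dereziński, Warmuth and Hsu [5] and Dereziński and Mahoney [6], where all samples come from one distribution. Kong and Valiant [7] estimate quadratic functionals of a regression by approximating the inverse covariance with a polynomial whose terms have unbiased estimates.

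Our problem also resembles inference from many small groups of observations. For linear random coefficient panels, the number of observations per group relative to $d$ is known to matter [8], [9]. Botosaru and Powell [10] relate identification of moments in such panels to polynomials that vanish on the regressor support. These papers posit a linear model within each group, whereas our $w_n^*$ is only a best linear predictor. Vandermeulen and Scott [11] show that $2k-1$ observations per group identify a mixture of $k$ distributions. Here the number of distinct $p_n$ is unrestricted.

Our lower bounds use moment matching, as in [12]. Matching spectral moments by means of Chebyshev polynomials, and hiding eigenvectors by a random rotation, are ideas from [13] and [14]. One example uses Nesterov's tridiagonal quadratic [15]. The new difficulty is to match moments through degree $2d-1$ in only $d$ dimensions while keeping (2) exact.

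### B. Paper Outline

Section II states the assumptions and constructs the estimates. Section III proves the lower bounds on overshoot. Section IV classifies periodic schedules, and Section V lists what remains open.

## II. Estimating the Change for Quadratic Losses

### A. Assumptions

The *general quadratic loss* is
$$\ell(w,z)=\tfrac12w^\top Aw-a^\top w,\qquad z=(A,a),$$
where $A$ is symmetric but need not be positive semidefinite. The *regression loss* is
$$\ell(w,z)=\tfrac12(y-x^\top w)^2+\tfrac12\lambda\|w\|^2,\qquad z=(x,y),$$
with known $\lambda\in[0,m)$. Up to a term free of $w$, this is the special case $A=xx^\top+\lambda I$, $a=yx$.

The *parameter* of $p_n$ is $(H_n,h_n)=\mathbb E_{p_n}[(A,a)]$, and $w_n^*=H_n^{-1}h_n$. A sequence $\{p_n\}$ is *admissible* if the following conditions hold:

**A.1** $mI\preceq H_n\preceq MI$ for every $n$.

**A.2** The supports of the $p_n$ lie in a common bounded set.

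**A.3** Equation (2) holds for some $\rho\ge0$.

A *schedule* is a deterministic sequence of integers $K_n\ge0$. All samples are independent. An *estimate* $\hat\rho_n\ge0$ is a possibly randomized function of the samples up to time $n$.

An estimate is *consistent* if it converges to $\rho$ in probability on every admissible sequence. It is *valid* if, on every admissible sequence, almost surely $\hat\rho_n\ge\rho$ for all large $n$. Validity is assumption C.1 of [1], with the slack terms absorbed into $\hat\rho_n$.

The *relative overshoot* of a valid estimate is the least $\delta\in[0,\infty]$ such that
$$\limsup_{n\to\infty}\hat\rho_n\le(1+\delta)\rho\quad\text{almost surely}$$
on every admissible sequence with $\rho>0$. For $K_n\equiv K$, let $\delta_Q(K)$ and $\delta_R(K)$ be its infimum over valid estimates for the two losses. An estimate for the general loss applies to regression, so $\delta_R\le\delta_Q$.

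*Remarks:* Admissible minimizers are bounded, so the feasible set in [1] can be any ball containing them in its interior. Rescaling $a$ or $y$ puts our examples inside any ball about the origin. The set in A.2 is unknown to the learner, and in our examples its size depends on $d$.

We write $T_r$ for the Chebyshev polynomial of degree $r$, and we use
$$\cosh\theta=\frac{\kappa+1}{\kappa-1},\qquad \sinh\theta=\frac{2\sqrt\kappa}{\kappa-1},\qquad 0\le\frac{T_r'(\cosh\theta)}{T_r(\cosh\theta)}\le\frac r{\sinh\theta}. \tag{3}$$

### B. An Estimate With No Overshoot

Take a block of $d$ samples $(A_k,a_k)$ from time $n$. Form the matrix $[\hat H\mid\hat h]$ whose $k$th row is the $k$th row of $[A_k\mid a_k]$, and set
$$D=\det\hat H,\qquad u=\operatorname{adj}(\hat H)\hat h.$$
The rows are independent. By Cramer's rule, $D$ and the coordinates of $u$ are linear in each row. Hence
$$\mathbb E[D]=\det H_n,\qquad \mathbb E[u]=(\det H_n)\,w_n^*. \tag{4}$$

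Call an interval of times $[i,j]$ a *bridge* if

- $j-i$ is odd,
- $K_i\ge2d$ and $K_j\ge2d$, and
- $K_n\ge d$ whenever $i<n<j$.

Its length $L=j-i+1$ is even. Take two disjoint blocks at each endpoint and one block at each interior time. Number them $0,\dots,L+1$ in time order, and let $v_l$ be the minimizer at the time of block $l$. In particular, $v_0=v_1$ and $v_L=v_{L+1}$.

The interior squared norms cancel in an alternating sum of squared steps:
$$\rho^2=\sum_{l=1}^{L-1}(-1)^{l-1}\|v_{l+1}-v_l\|^2=\sum_{l=0}^{L}c_l\langle v_l,v_{l+1}\rangle,$$
where $c_0=c_L=1$ and $c_l=2(-1)^l$ otherwise. Using the statistics $(D_l,u_l)$ of the blocks, define
$$U=\sum_{l=0}^Lc_l\langle u_l,u_{l+1}\rangle\prod_{k\ne l,l+1}D_k,\qquad V=\prod_{k=0}^{L+1}D_k.$$
Independence and (4) give
$$\mathbb E[U]=\rho^2\,\mathbb E[V],\qquad \mathbb E[V]\ge m^{d(L+2)}. \tag{5}$$

**Theorem 1.** *Under A.1–A.3, suppose that the schedule contains infinitely many bridges of bounded length. Then, for either loss, there is a valid estimate with $\hat\rho_n\to\rho$ almost surely. For a periodic schedule it satisfies $\hat\rho_n^2-\rho^2=O(n^{-1/2}\log n)$ almost surely. In particular, $\delta_Q(K)=\delta_R(K)=0$ for $K\ge2d$.*

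*Proof.* Select infinitely many disjoint bridges of bounded length, periodically if the schedule is periodic. If $J$ of them are complete at time $n$, set
$$\hat\rho_n^2=\left(\frac{\sum_{j\le J}U_j}{\sum_{j\le J}V_j}\right)_++\frac{\log J}{\sqrt J}, \tag{6}$$
with $\hat\rho_n=0$ when this is undefined.

The pairs $(U_j,V_j)$ are independent and, by A.2, uniformly bounded. By (5), Hoeffding's inequality and the Borel–Cantelli lemma, almost surely
$$\sum_{j\le J}(U_j-\rho^2V_j)=O\big(\sqrt{J\log J}\big),\qquad \liminf_{J}\frac1J\sum_{j\le J}V_j>0.$$
The ratio in (6) is therefore $\rho^2+O(\sqrt{\log J/J})$, and the added term eventually dominates this error. For a periodic schedule, $J$ grows linearly in $n$. ∎

This has a direct consequence for sample size selection. Given an excess risk bound $b$ and a target $\epsilon$, the rule of [1] for known $\rho$ is
$$K^*(\rho)=\min\{K\ge1: b(\sqrt{2\epsilon/m}+\rho,K)\le\epsilon\}.$$
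Suppose that $K^*$ is finite everywhere, that $b$ is continuous and non-decreasing in its first argument, and that the inequality is strict at $K^*(\rho)$. Take $K_n=\max\{2d,K^*(\hat\rho_{n-1})\}$, computing (6) from the first $2d$ samples at each time. Since $\hat\rho_n$ converges to $\rho$ from above, almost surely $K_n=\max\{2d,K^*(\rho)\}$ for all large $n$.

### C. An Estimate for Smaller Sample Sizes

With fewer samples we replace determinants by a polynomial approximation. We also recenter near the current minimizer, which makes the error proportional to $\rho$. This estimate uses $m$ and $M$.

**Theorem 2.** *Under A.1–A.3, for every $K\ge2$,*
$$\delta_R(K)\le\delta_Q(K)\le64\,\kappa^{9/2}Kq^{K-1}.$$

*Proof.* Let
$$\tau(x)=\frac{T_{K-1}\big((M+m-2x)/(M-m)\big)}{T_{K-1}(\cosh\theta)},\qquad\beta=-\tau'(0).$$
Then $\tau(0)=1$ and $|\tau|\le2q^{K-1}$ on $[m,M]$. By (3), $0\le\beta\le(K-1)/\sqrt{mM}$. The polynomial $\Phi(x)=1-(1+\beta x)\tau(x)$ has degree at most $K$ and is divisible by $x^2$. Replacing it by zero if necessary, we have
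$$|1-\Phi|\le\gamma:=\min\{1,\,2\sqrt\kappa\,Kq^{K-1}\}\quad\text{on }[m,M].$$

Divide time into epochs, the $j$th having $L_j+2$ steps, where $L_j=\lceil\sqrt{\log(j+1)}\rceil$. Within an epoch, label the times $1,\dots,L+2$. Define the population gradient iterates
$$\bar w_0=0,\qquad \bar w_i=\bar w_{i-1}+(h_i-H_i\bar w_{i-1})/M.$$
They satisfy $\|\bar w_i-w_i^*\|\le(1-1/\kappa)\|\bar w_{i-1}-w_i^*\|$. Since the minimizers are bounded, (2) gives
$$\|\bar w_L-w_L^*\|\le(\kappa-1)\rho+o(1)\qquad(j\to\infty).$$
Thus $u=w_{L+1}^*-\bar w_L$ and $v=w_{L+2}^*-\bar w_L$ have norms at most $(\kappa+1)\rho+o(1)$, and $\|u-v\|=\rho$.

Write $H=H_{L+1}$ and $H'=H_{L+2}$, and put
$$F_j=u^\top\Phi(H)u+v^\top\Phi(H')v-2u^\top\Phi(H)\Phi(H')v+\frac{4\gamma}{m^2}\big(\|Hu\|^2+\|H'v\|^2\big).$$
Since $\|\Phi(H)\Phi(H')-I\|\le3\gamma$, the first three terms together differ from $\rho^2$ by at most $4\gamma(\|u\|^2+\|v\|^2)$. The last term is between $1$ and $\kappa^2$ times this bound. Therefore
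$$\rho^2\le F_j\le(1+64\kappa^4\gamma)\rho^2+o(1). \tag{7}$$

Because $x^2$ divides $\Phi$, we can express $F_j$ through $Hu=h_{L+1}-H\bar w_L$ and $H'v=h_{L+2}-H'\bar w_L$. It is then a known polynomial of degree at most $K$ in each of the last two parameters, and of degree at most two in each earlier parameter.

In each monomial, replace the factors belonging to a given time by the corresponding coordinates of distinct samples from that time. This gives an unbiased estimate $\hat F_j$. The absolute coefficients sum to $e^{O(L_j)}$ and the total degree is at most $2L_j+2K$. Hence A.2 gives $|\hat F_j|\le e^{O(L_j)}=j^{o(1)}$.

Different epochs are independent. Hoeffding's inequality and the Borel–Cantelli lemma give $|\sum_{j\le J}(\hat F_j-F_j)|\le J^{2/3}$ for all large $J$, almost surely. After $J$ complete epochs, set
$$\hat\rho_n^2=\Big(\frac1J\sum_{j\le J}\hat F_j\Big)_++J^{-1/4}.$$
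By (7), this estimate is valid and has relative overshoot at most $32\kappa^4\gamma$. ∎

## III. Lower Bounds on $\rho$-Estimate Overshoot

### A. Indistinguishable Sequences

**Lemma 1.** *Let $\Pi$ and $\Pi'$ be priors on admissible sequences with changes $\rho$ and $\rho'$, where $0<\rho<\rho'$. Suppose that the law of the data under $\Pi$ is absolutely continuous with respect to its law under $\Pi'$. Then no estimate is consistent. Moreover, every valid estimate has $\liminf_n\hat\rho_n\ge\rho'$ almost surely on some admissible sequence with change $\rho$.*

*Proof.* For a valid estimate, the event $\{\liminf_n\hat\rho_n\ge\rho'\}$ has probability one under $\Pi'$, and hence under $\Pi$. By Fubini's theorem, it has probability one on $\Pi$-almost every sequence.

A consistent estimate would converge in probability to $\rho$ under $\Pi$ and to $\rho'$ under $\Pi'$, by dominated convergence. This contradicts absolute continuity. ∎

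Fatou's lemma gives the same lower bound for $\liminf_n\mathbb E[\hat\rho_n]$, so the conclusion also applies to the expected overshoot studied in [1].

A *$K$-pair* consists of two priors $\pi,\pi'$ on single distributions $p$, all satisfying A.1 and supported in one bounded set, with the following properties:

1. The minimizer has norm $\rho>0$ under $\pi$ and norm $\rho'>\rho$ under $\pi'$.
2. $\mathbb E_\pi[p^{\otimes K}]=\mathbb E_{\pi'}[p^{\otimes K}]$.

Given a $K$-pair, use a fixed distribution with minimizer zero at even times, and independent draws from $\pi$ or from $\pi'$ at odd times. The resulting sequences satisfy (2) exactly, and the data have the same law. By Lemma 1, the relative overshoot is at least $\rho'/\rho-1$.

Any adaptive rule with $K_n\le K$ can be simulated from $K$ samples per step, so the bound covers these rules too.

### B. General Quadratic Losses

**Theorem 3.** *Under A.1–A.3, for $2\le K<2d$,*
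$$\delta_Q(K)\ge\frac{q^{K+2}}{8\kappa}.$$

*Proof.* Let $r=\lceil(K+1)/2\rceil$, so that $2\le r\le d$ and $K<2r\le K+2$. We work in dimension $r$, and fill any remaining coordinates with Hessian $mI$ and linear term zero. We construct a family indexed by $t$ whose sample law is affine in $t$, while the norm of its minimizer has a strict maximum at $t=0$.

First, write $T=T_r$ and $\xi_0=\cosh\theta$. Let $Z,Z_1,Z_2>0$ be the values of $T,T',T''$ at $\xi_0$, and set
$$\alpha=\frac{Z_2}{Z_1}-\frac{2Z_1}{Z},\qquad R=\frac{Z_1^2-ZZ_2}{Z^2}.$$
Since $T$ has only real roots, $R=-(T'/T)'(\xi_0)>0$. Thus $Z_2/Z_1<Z_1/Z$, and (3) gives
$$|\alpha|\le 2Z_1/Z\le r(\kappa-1)/\sqrt\kappa.$$

For $|t|\le\kappa^{-1/2}$, the equation $T(\xi)=t$ has $r$ simple roots $\xi_1,\dots,\xi_r\in(-1,1)$, and $|T'(\xi_k)|\ge r\sqrt{1-t^2}$. Consider
$$G_t(\xi)=\frac{T'(\xi)+\alpha t}{T(\xi)-t}=\sum_{k=1}^r\frac{\omega_k}{\xi-\xi_k},\qquad\omega_k=1+\frac{\alpha t}{T'(\xi_k)}.$$
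The weights $\omega_k$ are nonnegative, because $|\alpha t|\le r(1-1/\kappa)\le r\sqrt{1-t^2}$. Define
$$\Xi_t=\operatorname{diag}(\xi_1,\dots,\xi_r),\qquad H_t=\tfrac{M-m}2(\xi_0I-\Xi_t),\qquad h_t=(\sqrt{\omega_k})_{k\le r}.$$
Then $H_t$ satisfies A.1. Since $\alpha Z_1+Z_2=-2ZR$,
$$\frac{(M-m)^2}{4}\|H_t^{-1}h_t\|^2=-G_t'(\xi_0)=\frac{Z^2R+t(\alpha Z_1+Z_2)}{(Z-t)^2}=R\left(1-\frac{t^2}{(Z-t)^2}\right). \tag{8}$$

Next, let $O$ be a uniformly random $r\times r$ orthogonal matrix. We claim that $\mathbb E_O[F(O\Xi_tO^\top,Oh_t)]$ is affine in $t$ for every polynomial $F$ of degree less than $2r$.

Polynomial invariants of symmetric matrices under simultaneous orthogonal conjugation are generated by traces of their products [16]. The average of $F$ is invariant and even in $h$, so this theorem applies to $\Xi$ and $hh^\top$. The average is therefore a linear combination of products, of total degree less than $2r$, of the homogeneous generators
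$$\operatorname{tr}\Xi^j\ \ (\text{degree }j),\qquad h^\top\Xi^jh\ \ (\text{degree }j+2).$$
Their values on our family follow from expansions at $\xi=\infty$:
$$\sum_{j\ge0}\frac{\operatorname{tr}\Xi_t^j}{\xi^{j+1}}=\frac{T'}{T-t}=\frac{T'}T+t\,\frac{T'}{T^2}+O(\xi^{-2r-1}),$$
$$\sum_{j\ge0}\frac{h_t^\top\Xi_t^jh_t}{\xi^{j+1}}=G_t=\frac{T'}T+t\Big(\frac{T'}{T^2}+\frac\alpha T\Big)+O(\xi^{-2r}).$$
The coefficients of $t$ are $O(\xi^{-r-1})$ and $O(\xi^{-r})$, respectively. So generators of degree less than $r$ are constant in $t$, and those of degree less than $2r$ are affine. A product of total degree less than $2r$ has at most one factor of degree at least $r$. This proves the claim.

Now fix a simplex in the space of parameters that contains every $(OH_tO^\top,Oh_t)$. To each parameter associate the distribution on the vertices given by its barycentric coordinates. This distribution has the required mean. The probability of any $K$-tuple of samples is a polynomial of degree at most $K<2r$ in the parameter. After averaging over $O$, the law of $K$ samples is thus affine in $t$.

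Finally, let $s=1/(2\sqrt\kappa Z)\le1/2$ and $t_\pm=\pm sZ/(1\pm s)$. Then $|t_\pm|\le\kappa^{-1/2}$ and $t_\pm/(Z-t_\pm)=\pm s$. Under $\pi'$ take $t=0$. Under $\pi$ take $t\in\{t_-,t_+\}$ with mean zero, independently of $O$. By (8), this is a $K$-pair with
$$\frac{\rho'}\rho-1=\frac1{\sqrt{1-s^2}}-1\ge\frac1{8\kappa Z^2}\ge\frac{q^{K+2}}{8\kappa},$$
where we used $Z=\cosh(r\theta)\le q^{-r}$. ∎

### C. Regression

The sample matrices in Theorem 3 need not have the form $xx^\top+\lambda I$, so regression needs different examples.

Every parameter $(H,h)$ satisfying A.1 has a finitely supported regression realization. Take $k$ uniform on $\{1,\dots,d\}$ and set
$$x=\sqrt d\,(H-\lambda I)^{1/2}e_k,\qquad y=x^\top(H-\lambda I)^{-1}h. \tag{9}$$
Mixtures of two such distributions realize a line segment of parameters. We now find a segment on which the norm of the minimizer oscillates many times.

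Let $r\ge1$, $\bar m=(M+m)/2$ and $\eta=(M-m)/(M+m)$. For $1\le i\le r$ put $\zeta_i=(1+i/r)/\eta$, and define
$$H(t)=\bar m\operatorname{diag}(1-t/\zeta_i),\qquad S(t)=\frac{T_r(t)}{\prod_i(t-\zeta_i)},\qquad\sigma=(\eta/3)^r.$$
The matrix $H(t)$ satisfies A.1 on $[-1,1]$. At the $r+1$ extreme points of $T_r$ in this interval, $S$ alternates in sign and $|S|>\sigma$. Hence there are points $t_0<\dots<t_{2r}$ in $[-1,1]$ with
$$S(t_j)^2=\sigma^2\ \ (j\text{ even}),\qquad S(t_j)=0\ \ (j\text{ odd}). \tag{10}$$

**Lemma 2.** *There are affine maps $h,\tilde h:[-1,1]\to\mathbb R^r$ such that*
$$\|H(t)^{-1}h(t)\|^2=C_r+S(t)^2,\qquad \mathbf 1^\top H(t)^{-1}\tilde h(t)=S(t).$$
*The constant satisfies $0\le C_r\le4r(48e)^{2r}$, and $C_r>0$ if $r\ge2$.*

*Proof.* If $v_i(t)=\mu_i+\nu_i/(t-\zeta_i)$ for each $i$, then $H(t)v(t)$ is affine. The partial fraction expansion of $S$ therefore supplies $\tilde h$.

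To obtain $h$, let $v_i$ consist of the pole and constant terms of the Laurent expansion of $S$ at $\zeta_i$. Then $S-v_i$ vanishes at $\zeta_i$, so $S^2-v_i^2$ has no pole there. The rational function $\|v\|^2-S^2$ thus has no poles and is bounded at infinity. It equals a constant $C_r$.

At any zero of $T_r$ we have $C_r=\|v\|^2\ge0$. Since $\nu_1\ne0$, the function $v_1$ vanishes at most once, so $C_r>0$ when $r\ge2$.

For the upper bound, let $\Delta=1/(r\eta)$ be the spacing of the poles. On the complex circle $|t-\zeta_i|=\Delta/2$ we have $|T_r(t)|\le(2|t|+1)^r\le(6/\eta)^r$ and
$$\prod_j|t-\zeta_j|\ge(\Delta/2)^r(i-1)!\,(r-i)!\ge(\Delta/2)^r\frac{(r-1)!}{2^{r-1}}\ge(8e\eta)^{-r}.$$
So $|S|\le B:=(48e)^r$ on the circle. Cauchy's estimates give $|\mu_i|\le B$ and $|\nu_i|\le B\Delta/2$. On $[-1,1]$ we have $|t-\zeta_i|\ge\Delta$, so $|v_i|\le2B$ and $C_r\le4rB^2$. ∎

**Theorem 4.** *Under A.1–A.3, the following bounds hold for the regression loss:*

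1. *If $2\le K<2d$, then $\delta_R(K)\ge(q/1200)^{K+2}$.*
2. *If $2\le K\le d$, then $\delta_R(K)\ge\kappa^{-3/2}Kq^{K-1}$.*

*No estimate is consistent when $K_n\le2d-1$ for all $n$, even if the $K_n$ are chosen adaptively.*

*Proof.* For the first bound, take $r=\lceil(K+1)/2\rceil$ and extend the segment $(H(t),h(t))$ to dimension $d$ as before. Realize its endpoints by distributions $p_\pm$ from (9), and let
$$p_t=\tfrac{1+t}2\,p_++\tfrac{1-t}2\,p_-.$$
Then $p_t^{\otimes K}$ is a polynomial in $t$ of degree less than $2r$.

The divided difference weights $1/\prod_{l\ne j}(t_j-t_l)$ at the points in (10) annihilate every such polynomial, and they have signs $(-1)^j$. Normalize their absolute values to obtain $\pi$ on the odd points and $\pi'$ on the even points. By Lemma 2, this is a $K$-pair with
$$\frac{\rho'^2}{\rho^2}=1+\frac{\sigma^2}{C_r}\ge1+\frac1{4r}\Big(\frac{\eta}{144e}\Big)^{2r}.$$
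The bound follows from $\sqrt{1+x}\ge1+x/3$ on $[0,1]$, together with $12r\le9^r$, $\eta\ge q$ and $2r\le K+2$. Taking $K=2d-1$ and applying Lemma 1 proves the statement about consistency.

For the second bound, let $g=(M-m)/4$ and $N=K+1+d$. Given signs $s=(s_0,\dots,s_K)$, let $p_s$ be uniform on the following $N$ points $(x,y)$:
$$\sqrt{Ng}\,(e_1,s_0),\qquad\sqrt{Ng}\,(e_K,s_K),$$
$$\sqrt{Ng}\,(e_i-s_ie_{i+1},0)\ \ (1\le i<K),\qquad\sqrt{N(m-\lambda)}\,(e_j,0)\ \ (1\le j\le d).$$
Draw $s$ uniformly subject to $\prod_is_i=-1$ under $\pi$, and subject to $\prod_is_i=1$ under $\pi'$. Any $K$ entries of the list involve at most $K$ signs, which are independent and uniform under both priors. The laws of $K$ samples therefore agree.

On the first $K$ coordinates, $H/g$ is tridiagonal with diagonal $2\cosh\theta$ and off-diagonal entries $-s_i$. On the other coordinates $H=mI$. Thus A.1 holds. Also $h=g(s_0e_1+s_Ke_K)$.

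Multiplying coordinate $j\le K$ by $s_0\cdots s_{j-1}$ changes the off-diagonal entries to $-1$ and changes $h/g$ to $e_1\pm e_K$, with sign $\prod_is_i$. The minimizer then has coordinates $\phi_j\pm\phi_{K+1-j}$ for $1\le j\le K$, where
$$\phi_j=\frac{\sinh((K+1-j)\theta)}{\sinh((K+1)\theta)}\in\big[(1-q^2)q^j,\ q^j\big].$$
Its squared norm is $2(1\pm\chi)\sum_j\phi_j^2$, where
$$1>\chi=\frac{\sum_j\phi_j\phi_{K+1-j}}{\sum_j\phi_j^2}\ge(1-q^2)^3Kq^{K-1}.$$
This is a $K$-pair with $\rho'/\rho=\sqrt{(1+\chi)/(1-\chi)}\ge1+\chi$. The bound follows from $1-q^2\ge\kappa^{-1/2}$. ∎

## IV. Extension to Sampling Schedules

We now show that bridges are necessary. The sequences in Section III return to the origin every second step, and samples taken at those times reveal nothing about $\rho$. For a general schedule, we need to change the parity of the return times. We do this by moving around an equilateral triangle.

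### A. Polynomial Relations

A polynomial $F$ in a symmetric $r\times r$ matrix and an $r$-vector *vanishes over* $W\subset\mathbb R^r$ if $F(H,Hw)=0$ for all symmetric $H$ and all $w\in W$. Spheres below have positive radius, and a sphere in a line consists of two points.

**Lemma 3.** *Let $F\ne0$ vanish over $W\subset\mathbb R^r$.*

1. *If $W$ is an $(r-1)$-dimensional sphere, then $\deg F\ge2r$.*
2. *If $W$ is a hyperplane, then $\deg F\ge r$.*
3. *If $r\ge2$ and $W$ is an $(r-2)$-dimensional sphere, then $\deg F\ge r$.*

*Proof.* A similarity $w\mapsto cOw+w_0$ corresponds to the invertible linear map
$$(H,h)\mapsto(OHO^\top,\ cOh+OHO^\top w_0).$$
This map preserves degrees, so it suffices to treat one set of each type.

For the first part, take the sphere $\|w\|^2=C_r+\sigma^2/2$. On the segment $(H(t),h(t))$ of Lemma 2, the function $\|H^{-1}h\|^2-C_r-\sigma^2/2$ strictly alternates in sign at the $2r+1$ points in (10). This persists when the endpoints of the segment are perturbed slightly. So $F$ has at least $2r$ zeros on every nearby segment. If $\deg F<2r$, it vanishes on all these segments, hence on an open set, which is a contradiction.

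For the second part, take the hyperplane $\mathbf 1^\top w=0$ and argue in the same way with $(H(t),\tilde h(t))$. Here $S$ strictly alternates in sign at $r+1$ points.

For the third part, take $W=\{(w',0):\|w'\|=1\}$ and suppose that $\deg F\le r-1$. For fixed $\beta\in\mathbb R^{r-1}$ and $c\in\mathbb R$, consider
$$\tilde F(H',h')=F\left(\begin{bmatrix}H'&H'\beta\\ \beta^\top H'&c\end{bmatrix},\begin{bmatrix}h'\\ \beta^\top h'\end{bmatrix}\right).$$
This polynomial vanishes over the unit sphere of $\mathbb R^{r-1}$ and has degree at most $r-1<2(r-1)$. By the first part, it is zero.

Every symmetric matrix with invertible upper left block has the displayed form. By continuity, $F$ therefore vanishes over the whole hyperplane $w_r=0$. This contradicts the second part. ∎

### B. Hiding the Size of a Triangle

Fix a simplex of parameters whose vertices satisfy A.1 and whose interior $\Psi$ contains $(\bar mI,0)$. Realize the vertices by (9), and for $\psi\in\Psi$ let $p_\psi$ be the corresponding barycentric mixture. Then $p_\psi$ has parameter $\psi$ and is affine in $\psi$. All the $p_\psi$ have the same finite support.

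Choose $\rho>0$ and an open neighborhood $\mathcal U$ of $\bar mI$ such that $(H,Hw)\in\Psi$ whenever $H\in\mathcal U$ and $\|w\|\le2\rho$. For $0<s\le2\rho$, let $E_s$ be the set of pairs $((H,Hw),(H',H'w'))$ with $H,H'\in\mathcal U$ and
$$\|w\|=\|w'\|=\|w-w'\|=s.$$

**Lemma 4.** *For $d\ge2$, there are $\rho'\in(\rho,2\rho]$ and finitely supported priors on $E_\rho$ and $E_{\rho'}$ that give the same value of*
$$\mathbb E\big[p_\psi^{\otimes(d-1)}\otimes p_{\psi'}^{\otimes(2d-1)}\big].$$

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $d-1$ in $\psi$ and at most $2d-1$ in $\psi'$. It suffices to match expectations on $\mathcal P$.

Suppose that $F\in\mathcal P$ vanishes on $E_\rho$. Since $\mathcal U$ is open, it also vanishes when $H$ and $H'$ are arbitrary symmetric matrices. Fix $H'$ and $w'$ with $\|w'\|=\rho$. The allowed $w$ form a $(d-2)$-dimensional sphere, so part 3 of Lemma 3 gives $F(\,\cdot\,,(H',H'w'))=0$. For every $\psi$, the polynomial $F(\psi,\cdot)$ now vanishes over a $(d-1)$-dimensional sphere. Part 1 gives $F=0$.

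Consequently, evaluations at points of $E_\rho$ span the dual of $\mathcal P$. Choose $N=\dim\mathcal P$ points whose evaluations form a basis, and take the uniform prior on them.

Multiply $w$ and $w'$ at each point by $1+\gamma$. For small $\gamma>0$, the new evaluations still form a basis. In that basis, expectation under the uniform prior has coordinates that tend to $1/N$ as $\gamma\to0$, so they are positive for small $\gamma$. They sum to one because $1\in\mathcal P$. They define the required prior on $E_{\rho'}$, with $\rho'=(1+\gamma)\rho$. ∎

### C. Classification of Periodic Schedules

**Theorem 5.** *Let $d\ge2$, assume A.1–A.3, and take either loss. For a deterministic periodic schedule, the following are equivalent:*

1. *A consistent estimate exists.*
2. *The infimum of the relative overshoot over valid estimates is zero.*
3. *The schedule contains a bridge.*

*For any deterministic schedule, the first two statements both fail if no bridge starts after some finite time.*

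*Proof.* A periodic schedule with a bridge has infinitely many of the same length, so Theorem 1 applies. It remains to prove the last assertion, and it suffices to do so for regression.

Call a time $n$ *heavy* if $K_n\ge2d$ and *light* if $K_n<d$. Choose $n_0$ so that no bridge lies in $[n_0,\infty)$. If there are infinitely many heavy times, take $n_0$ heavy. Otherwise, take it beyond all of them.

We first find return times $n_0<n_1<\cdots$ with three properties:

- every heavy time from $n_0$ on is a return time;
- consecutive return times differ by two or three;
- every gap of three has a light time in its interior.

If there are no heavy times from $n_0$ on, use gaps of two. Otherwise, consider consecutive heavy times $n_0\le i<j$. If $j-i$ is even, again use gaps of two. If it is odd, some $l$ with $i<l<j$ is light, because $[i,j]$ is not a bridge. Use the gap from $l-1$ to $l+2$ when $l-i$ is odd, and from $l-2$ to $l+1$ when $l-i$ is even. The remaining parts of $[i,j]$ split into gaps of two.

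We now define priors $\Pi$ and $\Pi'$ from the two priors of Lemma 4. At every return time use the parameter $(\bar mI,0)$. Independently for each gap, draw $(\psi,\psi')$ from the relevant prior. In a gap of two, use $\psi'$ at the interior time. In a gap of three, use $\psi$ at a light interior time and $\psi'$ at the other. Going backward from $n_0$, use Hessian $\bar mI$ and let the minimizer alternate between $\rho e_1$ and $0$, with $\rho'$ in place of $\rho$ under $\Pi'$.

These sequences are admissible, with changes exactly $\rho$ and $\rho'$. The schedule takes at most $d-1$ samples from each $\psi$ and at most $2d-1$ from each $\psi'$. By Lemma 4, the data from $n_0$ on have the same law under both priors.

The earlier data are independent of the later data and have the same finite support under both priors. The two laws of the full record are therefore mutually absolutely continuous, and Lemma 1 completes the proof. ∎

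For example, take $2d$ samples once in every $P$ steps and $d$ samples at the other steps. Theorem 5 says that $\rho$ can be estimated consistently exactly when $P$ is odd. Every one of these schedules satisfies the adjacency constraint of [1].

## V. Conclusion

For quadratic losses under constant change, with bounded data and unknown Hessians satisfying A.1, the optimal overshoot is exponentially small in the number of samples per step and vanishes exactly from $2d$ samples on. A deterministic periodic schedule removes the overshoot exactly when it contains a bridge.

Three questions remain open. For $d<K<2d$, our bounds differ by a factor of order $K$ for general quadratic losses, and in the base of the exponential for regression. We have not classified randomized schedules, or nonperiodic schedules whose bridges recur only with lengths tending to infinity. Finally, our guarantees are asymptotic in time, and the constants in Theorem 1 can be exponential in $d$. The horizon needed to benefit from the threshold is not determined here.
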